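# List-Decodable Kernel Ordinal Regression via Doubly Stochastic Quantile Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ordinal regression (OR) learns from ranks, which are often unreliable. Standard kernel OR methods aim at the conditional median, and the median can be arbitrary once half of the labels are wrong. We study OR beyond this point. At every input, with probability at least $\alpha$, the label lies within $\Delta$ of a unit-norm kernel score on an unknown monotone scale. Otherwise it is arbitrary and may depend on the input. We propose a one-pass algorithm, doubly stochastic quantile forecasting (DSQF), which works for any bounded kernel and any input distribution. For all constants $\alpha,\varepsilon,\delta>0$, it runs in time polynomial in $1/\Delta$ and the number of ranks. It predicts $\lfloor1/\alpha\rfloor$ ranks, and with probability $1-\delta$ one of them is within $(1+\varepsilon)\Delta$ of the score. The list size is optimal, and the radius is optimal up to the factor $1+\varepsilon$. The degree of the running time grows exponentially in $1/\alpha$, but only polynomially for a coarser guarantee. If the ranks have comparable widths and wrong labels concentrate less than correct ones, a single prediction is accurate to a constant number of ranks. Under a hardness conjecture for sparse noisy linear equations, the degree for list prediction must be $\Omega(1/\alpha)$.

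**Index Terms**—Doubly stochastic gradients, kernel learning, list decoding, Massart noise, ordinal regression.

## I. INTRODUCTION

Ordinal regression (OR) predicts a label from an ordered scale, such as an age, a severity grade or a quality rating. The order of the labels is known, but the distances between them are not. Threshold models [2]–[4] handle this by cutting the range of a real score into consecutive intervals, one for each rank. Taking the score from a reproducing kernel Hilbert space (RKHS) makes the model nonlinear. Gu *et al.* [1] proposed to train such a model in one pass with doubly stochastic gradients (DSG).

Their objective is the all-thresholds loss, which is justified by its consistency for the absolute error [5]. Its target is therefore the conditional median. Suppose that one annotator in ten reports the true rank and the others make systematic, input-dependent mistakes. The truth is then present at every input, but the median may be unrelated to it.

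The same barrier is familiar in metric regression. Efficient algorithms that allow arbitrary inputs and input-dependent corruption need the fraction $\alpha$ of correct labels to exceed $1/2$ [10], [11]. Algorithms for smaller $\alpha$ restrict the inputs or the corruption (Table I). We know of no polynomial-time method for $\alpha\le1/2$ without such restrictions, even for linear regression with exact real labels.

**TABLE I. Polynomial-time regression with a constant fraction $\alpha$ of correct labels**

| Work | $\alpha$ | Inputs | Corruption | Label scale |
|---|---|---|---|---|
| [10], [11] | $>1/2$ | essentially arbitrary | depends on the input | known |
| [15] | any | arbitrary, bounded | independent of the input | known |
| [12], [13] | any | certifiably anticoncentrated | arbitrary, also in the inputs | known |
| This article | any | arbitrary, bounded kernel | depends on the input | unknown |

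There are two obstacles.

1. *Unstructured Quantiles:* An atom of mass $\alpha$ contains one of $\lfloor1/\alpha\rfloor$ equally spaced quantiles. However, which quantile it contains changes with the input. Each quantile function can be arbitrarily complex, so it cannot be estimated.
2. *Localization:* Testing whether a label is within $\Delta$ of the score calls for a bump of width $\Delta$. Approximating it by a polynomial, as in [19], needs degree $\Omega(1/\Delta)$ and leads to time exponential in $1/\Delta$.

We forecast several quantiles at once and require only that the forecasts pass all low-degree tests. We then construct a low-degree test that they fail unless one of them is close to the score. The contributions are as follows.

1. For constant $\alpha,\varepsilon,\delta$ and a unit-norm score, DSQF runs in time polynomial in $1/\Delta$ and the number of ranks. With probability $1-\delta$, its list of $\lfloor1/\alpha\rfloor$ ranks comes within $(1+\varepsilon)\Delta$ of the score (Theorem 1). This covers threshold models whose unknown rank intervals all have width at most $2\Delta$.
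2. If the widths are comparable and wrong labels concentrate less than correct ones, DSQF predicts a single rank with constant mean error, however many ranks there are (Theorem 2).
3. If $\kappa$-sparse noisy linear equations in $n$ variables need time $n^{\Omega(\kappa)}$, the degree of the running time in Theorem 1 must be $\Omega(1/\alpha)$ (Theorem 3).

These are complexity results. The polynomials have large degree, and we report no experiments.

## II. RELATED WORKS

We review OR, robust regression, and the forecasting methods on which DSQF is built.

### A. Ordinal Regression

The main families of OR methods are surveyed in [4]. Random features [6] and DSG [7] were brought to threshold models in [1]. Label noise in OR has been treated by loss correction for class-conditional noise [8] and by stochastic models of the label order [9]. With two ranks and $\alpha>1/2$, our corruption model for threshold labels is Massart noise. Halfspaces can then be learned up to the noise rate [17], while much smaller error is cryptographically hard [18]. This does not conflict with our results, which locate the score only up to the width of a rank.

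### B. Robust Regression

Chen *et al.* [10] solved distribution-free regression under Huber contamination, including in kernel spaces, for $\alpha>1/2$. Diakonikolas *et al.* [11] obtained exact recovery in the same range. Noise that is independent of the input can be tolerated for every $\alpha$ [15].

List-decodable regression [12], [13] allows a stronger adversary and returns a short list of models. It needs anticoncentrated inputs, and statistical query lower bounds for it appear in [14]. For arbitrary inputs a short list of models may not exist: $d$ orthonormal inputs with two equally likely labels each admit $2^d$ models. We therefore return a short list of labels for each input, as Pal *et al.* [16] do for mixtures of regressions. Theorem 2 addresses an ordinal form of mode regression [28].

### C. Calibrated Forecasting

Our algorithm follows a known template. It combines kernel defensive forecasting [20] and its quantile version [22] with the minimax construction of [21]. Calibration was used to handle unknown links in [23], and powers of a kernel were used to represent polynomials of a score in [19]. The new part is the analysis in Lemmas 2 and 3. It uses two classical devices: clearing the denominator of a rational approximant [24], and weighted Fekete points [25].

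## III. PRELIMINARIES

### A. Random Feature Approximation

Let $k_0$ be a positive definite kernel with RKHS $\mathcal H_0$. We access it through a random estimate $k_\omega$ with $\mathbb E_\omega k_\omega(x,x')=k_0(x,x')$. Random Fourier features [6] give $k_\omega(x,x')=\phi_\omega(x)\phi_\omega(x')$ with $|k_\omega|\le2$. The exact choice $k_\omega=k_0$ is also allowed. Time counts arithmetic operations, random draws and evaluations of $k_\omega$.

### B. Threshold Models

The ranks are $1,\dots,r+1$. A threshold model consists of a score $f^*$ and numbers $-1\le\theta_0<\dots<\theta_{r+1}\le1$ such that $f^*(x)\in(\theta_0,\theta_{r+1}]$ almost surely. The true rank $y^*(x)$ is the $j$ with $f^*(x)\in(\theta_{j-1},\theta_j]$. The *width* of rank $j$ is $\theta_j-\theta_{j-1}$.

### C. Coefficients of Polynomials

Let $\|P\|$ be the Euclidean norm of the coefficients of a polynomial $P$ of degree at most $p$. Bernstein's lemma states that $|P|\le1$ on $[-1,1]$ implies $|P(\zeta)|\le(2|\zeta|+1)^p$ for complex $\zeta$. Let $|a|\le1$ and $0<s\le1$. Rescaling and applying Parseval's identity on the unit circle gives

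$$\|P\|\le(5/s)^p\max_{[a-s,\,a+s]}|P|.\tag{1}$$

## IV. DOUBLY STOCHASTIC QUANTILE FORECASTING FOR KERNEL ORDINAL REGRESSION

### A. Quantile Game

Fix $K\ge2$. A *forecast* is a vector of ranks $\mathbf h=(h_1\le\dots\le h_{K-1})$. Put $h_0=1$ and $h_K=r+1$. The *cells* of $\mathbf h$ are the closed intervals $[h_{i-1},h_i]$ for $i=1,\dots,K$. The forecast claims that each cell receives mass $1/K$, where a shared endpoint may be assigned to any cell that contains it.

For a real array $g=(g_{\mathbf h,i})$, define the payoff

$$A_g(\mathbf h,y)=\min_{i:\,h_{i-1}\le y\le h_i}g_{\mathbf h,i}-\frac1K\sum_{i=1}^Kg_{\mathbf h,i}.$$

Take any label distribution, with quantile function $F^{-1}$, and set $h_i=F^{-1}(i/K)$ for $1\le i<K$. If $U$ is uniform on $(0,1)$, then $y=F^{-1}(U)$ lies in cell $\lceil KU\rceil$, and this index is uniform. Hence $\mathbb E_yA_g(\mathbf h,y)\le0$. By the minimax theorem the game has value at most zero. Multiplicative weights [27] therefore finds a distribution $\mu_g$ with

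$$\max_y\ \mathbb E_{\mathbf h\sim\mu_g}A_g(\mathbf h,y)\le1.\tag{2}$$

It does so deterministically, in time polynomial in $(r+1)^K$ and $1+\max|g_{\mathbf h,i}|$.

### B. DSQF Algorithm

Fix a degree $p\ge1$. We use the following lifted kernel and its unbiased estimate:

$$k=\frac1{p+1}\sum_{n=0}^pk_0^{\,n},\qquad \hat k_t=\frac1{p+1}\sum_{n=0}^p\prod_{j=1}^nk_{\omega_{t,j}}.$$

Here the $\omega_{t,j}$ are independent. At iteration $t$, the model is the array of functions

$$\hat g_t(x)_{\mathbf h,i}=\sum_{s<t}\mathbb I[\mathbf h_s=\mathbf h]\;e_{s,i}\;\hat k_s(x_s,x).\tag{3}$$

**Algorithm 1: DSQF Train**

*Input:* $K,p,T$. For $t=1,\dots,T$:

1. Sample $(x_t,y_t)$ and compute $g=\hat g_t(x_t)$.
2. Draw $\mathbf h_t\sim\mu_g$ without using $y_t$.
3. Among the cells of $\mathbf h_t$ that contain $y_t$, let $i_t$ minimize $g_{\mathbf h_t,i}$.
4. Set $e_{t,i}=\mathbb I[i=i_t]-1/K$ for all $i$.
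5. Sample $\omega_{t,1},\dots,\omega_{t,p}$.

*Output:* $\hat g_\tau$, where $\tau$ is uniform on $\{1,\dots,T\}$.

**Algorithm 2: DSQF Predict**

*Input:* $x$. Compute $g=\hat g_\tau(x)$ and output $\mathbf h\sim\mu_g$.

For a fresh input, $(x,\mathbf h)$ has the same law as $(x_\tau,\mathbf h_\tau)$. All probabilities below include the training sample, the randomness of the algorithms and the fresh input.

*Remark 1:* DSQF uses only the order of the labels and never estimates the thresholds. Its predictor is not itself a threshold model.

## V. THEORETICAL GUARANTEES

The examples are independent and identically distributed. We make two assumptions.

**Assumption 1:** $k_0(x,x)\le1$ and $|k_\omega(x,x')|\le2$.

**Assumption 2:** There are $f^*\in\mathcal H_0$ with $\|f^*\|_{\mathcal H_0}\le1$ and a nondecreasing map $\psi$ from ranks to $[-1,1]$, both unknown, such that

$$\mathbb P\big(|\psi(y)-f^*(x)|\le\Delta\ \big|\ x\big)\ge\alpha\quad\text{for almost every }x,$$

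where $0<\Delta\le1/2$.

A threshold model with a unit-norm score satisfies Assumption 2 if every rank, including the two extreme ones, has width at most $2\Delta$ and $\mathbb P(y=y^*(x)\mid x)\ge\alpha$. One takes $\psi(j)=(\theta_{j-1}+\theta_j)/2$.

The analysis has three steps, and all proofs are in the Appendix. First, the forecasts pass every polynomial test.

**Lemma 1:** Let $P_{\mathbf h,i}$ be polynomials of degree at most $p$ with $\|P_{\mathbf h,i}\|\le S$. Then

$$\mathbb E\sum_ie_{\tau,i}\,P_{\mathbf h_\tau,i}(f^*(x_\tau))\le S\sqrt{(p+1)K(r+1)^K2^{p+2}}\;T^{-1/4}.$$

Second, rational functions can nearly identify the cells close to a point. Their degree does not depend on the lengths of the cells. In the next two lemmas, scores are measured in units of $\Delta$, and we fix $\varepsilon\in(0,1]$ and $\rho=1+\varepsilon/3$.

**Lemma 2:** Let $a_0\le\dots\le a_K$ and $J_i=[a_{i-1},a_i]$. Let $N(z)$ be the number of $j\in\{1,\dots,K-1\}$ with $|a_j-z|\le\rho$. There are functions $\beta_1,\dots,\beta_K:\mathbb R\to(0,1]$, a positive polynomial $W$, and an integer $D=\mathrm{poly}(K/\varepsilon)$ depending only on $K$ and $\varepsilon$, such that:

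1. $\beta_i(z)\ge1-1/K$ whenever $\mathrm{dist}(z,J_i)\le1$;
2. $\sum_i\beta_i(z)\le N(z)+4$ for all $z$;
3. $W$ and all $W\beta_i$ are polynomials of degree at most $D$, and $W(u)\le(1+|u-z|)^DW(z)$ for all real $u,z$.

Assumption 2 holds at every input, so it survives reweighting by $W$. However, $W$ may be very large on inputs that are already predicted well, and these could mask all the others. The third step repairs this.

**Lemma 3:** Let $W$ be as in Lemma 2, let $B\ge2$, and let $E=\bigcup_{n=1}^\ell[b_n-\rho,b_n+\rho]$. In each case below there is a nonnegative polynomial $G$, divisible by $W$, with $G\le1$ on $E$ and with the stated properties.

a) $G(z)\ge B$ whenever $\min_n|z-b_n|\ge1+\varepsilon$. The degree is at most $(2/\varepsilon)^{O(\ell)}(D+\log B)$.

b) Suppose that all $|b_n|\le1/\Delta$. Then $G(z)\ge B/\Delta$ whenever $|z|\le1/\Delta$ and $\min_n|z-b_n|\ge4\Delta^{1/(2\ell)-1}$. The degree is $O(\ell(D+\log(\ell B)))$.

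These lemmas give the main result.

**Theorem 1 (List Prediction):** Let Assumptions 1 and 2 hold. Let $\ell\ge1$ and $\varepsilon,\delta\in(0,1]$ satisfy $\alpha\ge\frac1{\ell+1}+\varepsilon$. Let $K=(\ell+1)M$ be the least multiple of $\ell+1$ that is at least $24/\varepsilon$. From the output of Algorithm 2, form the list $\mathcal L(x)=\{h_M,h_{2M},\dots,h_{\ell M}\}$.

a) For a suitable $p=(2/\varepsilon)^{O(\ell)}\log(2/\delta)$,
$$\mathbb P\Big(\min_{j\in\mathcal L(x)}|\psi(j)-f^*(x)|\ge(1+\varepsilon)\Delta\Big)\le\delta.$$

b) For a suitable $p=\mathrm{poly}(\ell/\varepsilon)$,
$$\mathbb P\Big(\min_{j\in\mathcal L(x)}|\psi(j)-f^*(x)|\ge4\Delta^{1/(2\ell)}\Big)\le\Delta.$$

In both cases the required sample size $T$, the training time and the prediction time are $(r/\Delta)^{O(p)}$.

*Remark 2 (Optimality):* For every $\alpha$, one can take $\ell=\lfloor1/\alpha\rfloor$ with any small enough $\varepsilon$. No shorter list works. Consider a single input whose label is uniform on $\ell$ ranks with $\psi$-values more than $4\Delta$ apart. Each of these values is an admissible score, and a list of size $\ell-1$ misses one of them with probability at least $1/\ell$. The radius cannot be below $\Delta$ either. If all widths equal $2\Delta$, a score on a threshold is at least $\Delta$ from every $\psi(j)$. For such equal widths, part a) puts a listed rank within one of the true rank.

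*Remark 3 (Regression and Mixtures):* Suppose that $y\in[-1,1]$ is real and equals $f^*(x)$ with probability at least $\alpha$ at every $x$. Given $R\in(0,1)$, take $\ell=\lceil2/\alpha\rceil$ and $\varepsilon=\alpha/2$, and round the labels to a grid of spacing $\Delta=(R/4)^{2\ell}$. Part b) gives accuracy $R$ with probability at least $1-R$, in time $(2/R)^{\mathrm{poly}(1/\alpha)}$.

Also, DSQF does not depend on $(f^*,\psi)$, so Theorem 1 holds for each admissible pair. It thus covers every component of a mixture whose input-dependent weight stays at least $\alpha$, even if each component has its own thresholds.

A list is needed because wrong labels can imitate a second model. When they cannot, one prediction suffices.

**Theorem 2 (Single Prediction):** Let Assumption 1 hold. Consider a threshold model with $\|f^*\|_{\mathcal H_0}\le1$ and all widths in $[\gamma,2\Delta]$. Put $w=\lfloor3\Delta/\gamma\rfloor$, and let $0<\varepsilon\le\alpha$ and $\delta\in(0,1]$. Suppose that, for almost every $x$:

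- $\mathbb P(y=y^*(x)\mid x)\ge\alpha$;
- every set of at most $w+1$ consecutive ranks that does not contain $y^*(x)$ has conditional probability at most $\alpha-\varepsilon$.

Given these parameters, DSQF yields in time $(2/\gamma)^{\mathrm{poly}(w/\varepsilon)\log(2/\delta)}$ a rank $\hat y(x)$ with

$$\mathbb E\big(|\hat y(x)-y^*(x)|-w-1\big)_+\le\delta.$$

For equal widths $w=1$, so the mean distance from the true rank is at most $2+\delta$.

Finally, we show that the degree in Theorem 1 must depend on $\alpha$. Fix $\kappa$ and a prime $q\in[n,2n]$. In *$\kappa$-sparse learning parity with noise (LPN) over $\mathbb F_q$*, each sample is a pair $(v,b)$, where $v\in\mathbb F_q^n$ is uniform among vectors with $\kappa$ nonzero entries. In the null case $b$ is uniform. In the planted case there is a uniform secret $\sigma$, and $b=\langle\sigma,v\rangle$ with probability $1/2$ and is uniform otherwise. Distinguishing the two cases is conjectured to need time $n^{\Omega(\kappa)}$. See [26] for this family of assumptions and the evidence for it.

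**Theorem 3 (Hardness):** Fix $\kappa$, and let $\alpha=1/(2\kappa)$ and $\Delta=n^{-3}$. Consider distributions satisfying Assumptions 1 and 2 with the linear kernel, dimension at most $2n^2$ and $r\le2\kappa n$. Suppose that, on all of them, an algorithm trains and predicts in time $t(n)$ and lists at most $n/10$ ranks. Suppose that with probability at least $2/3$ some listed $j$ has $|\psi(j)-f^*(x)|\le2\Delta$. Then, for large $n$, the two LPN cases can be distinguished with advantage $1/5$ in time $t(n)\,n^{O(1)}$, where the exponent is an absolute constant.

Under the conjecture, list prediction therefore needs time $(r/\Delta)^{\Omega(1/\alpha)}$.

## VI. CONCLUSION

A majority of correct labels is not needed for efficient distribution-free kernel OR. Any constant fraction suffices, provided that it is present at every input and a list of $\lfloor1/\alpha\rfloor$ ranks is accepted. The time is then polynomial in the number of ranks and the inverse resolution $1/\Delta$. At the radius $(1+\varepsilon)\Delta$, our upper bound on the degree is exponential in $1/\alpha$ and our conditional lower bound is linear. Closing this gap remains open.

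## APPENDIX A: PROOF OF LEMMA 1

The kernel $k$ has the feature map $\Phi(x)=(p+1)^{-1/2}\bigoplus_{n=0}^pk_0(x,\cdot)^{\otimes n}$, and $\|\Phi(x)\|\le1$. Define

$$u_{t,\mathbf h,i}=\sum_{s<t}\mathbb I[\mathbf h_s=\mathbf h]\,e_{s,i}\,\Phi(x_s),\qquad V_t=\sum_{\mathbf h,i}\|u_{t,\mathbf h,i}\|^2.$$

Let $g_t(x)_{\mathbf h,i}=\langle u_{t,\mathbf h,i},\Phi(x)\rangle$. This is (3) with $k$ in place of $\hat k_s$.

Condition on all the data. The pair $(\mathbf h_s,e_s)$ is determined before $\hat k_s$ is drawn. So the terms of $\hat g_t(x_t)-g_t(x_t)$, indexed by $s$, are martingale differences. Since $\|e_s\|_2\le1$ and $|\hat k_s|\le2^p$,

$$\mathbb E\|\hat g_t(x_t)-g_t(x_t)\|_2^2\le4^pT.$$

By the choice of $i_t$, we have $\sum_ie_{t,i}\,\hat g_t(x_t)_{\mathbf h_t,i}=A_{\hat g_t(x_t)}(\mathbf h_t,y_t)$. Its expectation is at most 1 by (2). Hence

$$\mathbb E[V_{t+1}-V_t]\le2\,\mathbb E\sum_ie_{t,i}\,g_t(x_t)_{\mathbf h_t,i}+1\le3+2^{p+1}\sqrt T,$$

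and $\mathbb EV_{T+1}\le2^{p+2}T^{3/2}$.

For $P(z)=\sum_nc_nz^n$, put $v_P=\sqrt{p+1}\bigoplus_nc_n(f^*)^{\otimes n}$. Then $P(f^*(x))=\langle v_P,\Phi(x)\rangle$ and $\|v_P\|\le\sqrt{p+1}\,\|P\|$. The expectation in the lemma equals

$$\frac1T\,\mathbb E\sum_{\mathbf h,i}\langle v_{P_{\mathbf h,i}},u_{T+1,\mathbf h,i}\rangle.$$

There are at most $K(r+1)^K$ pairs $(\mathbf h,i)$, so the Cauchy–Schwarz inequality gives the bound. ∎

## APPENDIX B: PROOF OF LEMMA 2

Put $\eta=\varepsilon/36$ and $\langle u\rangle=\sqrt{1+u^2}$. Let $m$ be the least integer with $(1+\eta)^{2m}\ge K(K+2)$, so that $m=O(\varepsilon^{-1}\log K)$.

Let $J_i^+=[a_{i-1}-1,a_i+1]$. It has center $o_i$ and half-length $s_i=1+|J_i|/2$. For $0\le j\le K$, let $c_{ij}=\min_{u\in J_i^+}\langle u-a_j\rangle$. Define

$$t_i(z)=\frac{|z-o_i|}{(1+\eta)s_i},\qquad t_{ij}(z)=\frac{c_{ij}}{(1+\eta)\langle z-a_j\rangle},$$

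$$\beta_i=\Big(1+t_i^{2m}+\sum_{j=0}^Kt_{ij}^{2m}\Big)^{-1}.$$

*Property 1.* On $J_i^+$, each of the $K+2$ numbers $t_i,t_{ij}$ is at most $1/(1+\eta)$. Their $2m$th powers sum to at most $1/K$, so $\beta_i\ge1-1/K$.

*Property 2.* Fix $z$, put $d_i=\mathrm{dist}(z,J_i)$, and split the indices into three groups.

The first group has $d_i\le\rho$. These indices are consecutive, and the endpoints shared by neighboring intervals of the group lie within $\rho$ of $z$. So the group has at most $N(z)+1$ members.

The second group consists of the other indices for which $t_i(z)$ or some $t_{ij}(z)$ is at least $1+\eta$. Each has $\beta_i(z)\le1/K$, so together they contribute at most 1.

Let $i$ be in the third group. From $d_i>\rho$ and $t_i(z)<1+\eta$,

$$\frac{\varepsilon d_i}4\le d_i-1=|z-o_i|-s_i<3\eta s_i=\frac{\varepsilon s_i}{12}.$$

Thus $s_i>3d_i$. Since $d_i>1$, this gives

$$|J_i|>4d_i.\tag{4}$$

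Let $a_j$ be the point of $\{a_0,\dots,a_K\}$ nearest to $z$, and put $d=|z-a_j|$. From $t_{ij}(z)<1+\eta$,

$$d_i-1-d\le c_{ij}<(1+\eta)^2(1+d).$$

The point of $J_i$ nearest to $z$ is an endpoint, so $d_i\ge\max(1,d)$. Therefore

$$\tfrac12(1+d)\le d_i<\tfrac52(1+d).\tag{5}$$

By (4), two intervals of the third group on the same side of $z$ would have distances in a ratio greater than 5. This contradicts (5). So the group has at most two members, and $\sum_i\beta_i(z)\le N(z)+4$.

*Property 3.* Let $Y(z)=\prod_{j=0}^K\langle z-a_j\rangle^{2m}$ and $W_i=Y/\beta_i$. Each $W_i$ is a positive polynomial of degree $2m(K+2)$. Set $W=\prod_iW_i$ and $D=2mK(K+2)$. Then $W$ and $W\beta_i=Y\prod_{i'\ne i}W_{i'}$ are polynomials of degree at most $D$.

The functions $\langle z-a_j\rangle$ and $(1+t_i(z)^{2m})^{1/(2m)}$ are 1-Lipschitz and at least 1. Any such function $\chi$ satisfies $\chi(u)\le(1+|u-z|)\chi(z)$. Each $W_i$ is a nonnegative combination of products of at most $2m(K+2)$ such functions. Multiplying the resulting bounds over $i$ gives the claim. ∎

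## APPENDIX C: PROOF OF LEMMA 3

*Reduction to one point.* Fix an integer $n_0$. Choose $u_1,\dots,u_{n_0}\in E$ that maximize

$$\prod_j\sqrt{W(u_j)}\ \prod_{j<j'}|u_j-u_{j'}|.$$

Let $L_j$ be the Lagrange basis polynomials for these points. Replacing $u_j$ by $u\in E$ multiplies the product by $\sqrt{W(u)/W(u_j)}\,|L_j(u)|$, so this factor is at most 1. Hence

$$G(z)=\frac{W(z)}{n_0}\sum_j\frac{L_j(z)^2}{W(u_j)}$$

is at most 1 on $E$. It is nonnegative, is divisible by $W$, and has degree at most $D+2n_0$.

Fix $z$, and let $F$ be any polynomial of degree less than $n_0$ with $F(z)=1$. Apply the Cauchy–Schwarz inequality to $1=\sum_jF(u_j)L_j(z)$, and then use Property 3 of Lemma 2. This gives

$$\frac1{G(z)}\le n_0^2\,\max_{u\in E}\,F(u)^2(1+|u-z|)^D.\tag{6}$$

It remains to choose $F$, which may depend on $z$. The integer $n_0$ will not depend on $z$.

*Case a).* Order the $b_n$ by increasing distance from $z$, and write $E_n=[b_n-\rho,b_n+\rho]$. Put

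$$R_n=|z-b_n|+\rho,\qquad\lambda_n=R_n/\rho,\qquad\pi_n(u)=1-\frac{(u-z)^2}{R_n^2}.$$

Since $1+\varepsilon\ge\rho^2$, we have $\lambda_n\ge2+\varepsilon/3$. On $E_n$,

$$0\le\pi_n\le1-(1-2/\lambda_n)^2\le\min\{1-\varepsilon^2/49,\ 4/\lambda_n\}.$$

Let $c=\lceil140/\varepsilon^2\rceil$. Use the first bound when $\lambda_n\le16$ and the second otherwise. In both cases $\pi_n^c\le1/\lambda_n$ on $E_n$. Also on $E_n$, we have $0\le\pi_{n'}\le1$ for $n'>n$, and $|\pi_{n'}|\le\lambda_n^2$ for $n'<n$.

For an integer $H\ge D$, set

$$m_n=cH(2c+1)^{n-1},\qquad F=\prod_{n=1}^\ell\pi_n^{m_n}.$$

Then $F(z)=1$, and the degree of $F$ is less than $n_0:=H(2c+1)^\ell$. Since $m_n/c-2\sum_{n'<n}m_{n'}=H$, we get $|F|\le\lambda_n^{-H}$ on $E_n$. On the same set, $1+|u-z|\le1+\rho\lambda_n\le\lambda_n^2$. So (6) yields

$$G(z)\ge\frac{4^{H-D}}{H^2(2c+1)^{2\ell}}.$$

This is at least $B$ for some $H=O(D+\ell\log c+\log B)$, which gives the stated degree.

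*Case b).* Take $F(u)=\prod_n\big(\frac{u-b_n}{z-b_n}\big)^H$ and $n_0=\ell H+1$. On $E_n$, the $n$th ratio has modulus at most $\Delta^{1-1/(2\ell)}$, and each other ratio has modulus at most $\Delta^{-1/(2\ell)}$. So $F^2\le\Delta^H$ on $E$. Also, $1+|u-z|\le1+\rho+2/\Delta\le\Delta^{-3}$. For $H>3D$, (6) yields

$$G(z)\ge\frac1\Delta\cdot\frac{2^{H-3D-1}}{(\ell H+1)^2}.$$

This is at least $B/\Delta$ for some $H=O(D+\log(\ell B))$. ∎

## APPENDIX D: PROOF OF THEOREM 1

For each forecast $\mathbf h$, apply Lemma 2 with $a_j=\psi(h_j)/\Delta$, and apply Lemma 3 with $b_n=a_{nM}$. Use $B=4/(\varepsilon\delta)$ in case a) and $B=4/\varepsilon$ in case b). We suppress the dependence of $\beta_i,N,E,G$ on $\mathbf h$. Let $p\ge K$ bound the degree of $G$. It has the size stated in the theorem.

At iteration $t$, put $z=f^*(x_t)/\Delta$ and

$$\xi=\sum_ie_{t,i}\beta_i(z)=\beta_{i_t}(z)-\frac1K\sum_i\beta_i(z)\in[-1,1].$$

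Condition on the past, $x_t$ and $\mathbf h_t$, and write $\mathbb E_t$ for this expectation. The label still has law $\mathbb P(\cdot\mid x_t)$. With probability at least $\alpha$, the point $\psi(y_t)/\Delta$ is within 1 of $z$. This point always lies in $J_{i_t}$, because $\psi$ is nondecreasing. By Properties 1 and 2 of Lemma 2,

$$\mathbb E_t\,\xi\ge\alpha\Big(1-\frac1K\Big)-\frac{N(z)+4}K\ge\alpha-\frac{N(z)+5}K.\tag{7}$$

If $z\notin E$, the indices counted by $N(z)$ are consecutive and include no multiple of $M$. Then $N(z)\le M-1$, and $\mathbb E_t\,\xi\ge\varepsilon-4/K\ge\varepsilon/2$. If $z\in E$, then $G(z)\xi\ge-1$.

Let $\mathcal F$ be the failure event of the theorem at iteration $\tau$. On $\mathcal F$ we have $z\notin E$ and $G(z)\ge B'$, where $B'=B$ in case a) and $B'=B/\Delta$ in case b). Therefore

$$\mathbb E[G(z)\xi]\ge\frac\varepsilon2\,B'\,\mathbb P(\mathcal F)-1.\tag{8}$$

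Now take $P_{\mathbf h,i}(u)=G(u/\Delta)\beta_i(u/\Delta)$. Since $W$ divides $G$, this is a polynomial. It lies between $0$ and $G(u/\Delta)$, so its degree is at most $p$. It is at most 1 on $[\psi(h_M)-\Delta,\psi(h_M)+\Delta]$, so (1) gives $\|P_{\mathbf h,i}\|\le(5/\Delta)^p$.

By Lemma 1, the left side of (8) is at most 1 for some $T=(r/\Delta)^{O(p)}$. Hence $\mathbb P(\mathcal F)\le4/(\varepsilon B')$. This equals $\delta$ in case a) and $\Delta$ in case b).

The entries of $\hat g_t(x)$ have modulus at most $2^pT$. So each iteration and each prediction takes time polynomial in $T$, $2^p$ and $(r+1)^K$. ∎

## APPENDIX E: PROOF OF THEOREM 2

Take $K=\lceil24/\varepsilon\rceil$, and let $\psi$ give the midpoints of the rank intervals. Then $\psi(j+1)-\psi(j)\ge\gamma$.

Call a forecast *heavy* if there are indices $1\le j<j'\le K-1$ with

$$j'-j\ge(\alpha-\varepsilon/2)K\quad\text{and}\quad h_{j'}-h_j\le w.$$

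For a heavy forecast, fix the first such pair and predict $\hat y=h_j$. Otherwise predict $\hat y=1$. Let $\Lambda=(|\hat y-y^*(x_t)|-w-1)_+$, so that $\Lambda\le r$. We construct polynomials with

$$\mathbb E_t\sum_ie_{t,i}P_{\mathbf h_t,i}(f^*(x_t))\ge\Lambda-\delta/2.\tag{9}$$

*Forecasts that are not heavy.* Apply Lemma 2 as in Appendix D. The ranks counted by $N(z)$ have $\psi$-values within $2\rho\Delta\le3\Delta$ of each other, so they differ by at most $w$. Thus $N(z)<(\alpha-\varepsilon/2)K+1$ for every $z$. By (7), $\mathbb E_t\,\xi\ge\varepsilon/2-6/K\ge\varepsilon/4$. So (9) holds for

$$P_{\mathbf h,i}(u)=\frac{4r}\varepsilon\cdot\frac{W(u/\Delta)\,\beta_i(u/\Delta)}{\min_{|z|\le1/\Delta}W(z)}.$$

On $[-1,1]$ this polynomial is at most $(4r/\varepsilon)(1+2/\Delta)^D$.

*Heavy forecasts.* Let $I=\{h_j,\dots,h_{j'}\}$. The scores with true rank in $I$ form an interval with center $o$ and half-length $s\le(w+1)\Delta$. Put $\nu=(w+1)^2$. Since $w\ge1$ and $\Delta/\gamma<(w+1)/3$, we have $(s+\gamma)/\gamma\le\nu$. Let $H=\lceil\nu\ln(4\nu/(\varepsilon\delta))\rceil$, and define

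$$U(u)=\nu\Big(\frac{u-o}{s+\gamma}\Big)^{2H},\qquad P_{\mathbf h,i}=-\frac2\varepsilon\,\mathbb I[j<i\le j']\;U.$$

The left side of (9) equals

$$\frac2\varepsilon\,U(f^*(x_t))\Big(\frac{j'-j}K-\mathbb E_t\,\mathbb I[j<i_t\le j']\Big).\tag{10}$$

Suppose that $y^*(x_t)\in I$. Then $\Lambda=0$ and $U(f^*(x_t))\le\nu(1-1/\nu)^{2H}\le\varepsilon\delta/4$. So (10) is at least $-\delta/2$.

Suppose that $y^*(x_t)\notin I$. The event $j<i_t\le j'$ implies $y_t\in I$, which has probability at most $\alpha-\varepsilon$. So (10) is at least $U(f^*(x_t))\ge0$. If $\Lambda\ge1$, at least $\Lambda$ ranks lie strictly between $y^*(x_t)$ and $I$. Then $|f^*(x_t)-o|\ge s+\Lambda\gamma$, and

$$U(f^*(x_t))\ge\nu\,\frac{s+\Lambda\gamma}{s+\gamma}\ge\Lambda.$$

This proves (9). On $[-1,1]$ these polynomials have modulus at most $(2\nu/\varepsilon)(2/\gamma)^{2H}$.

*Conclusion.* Take $p=\max(D,2H)=\mathrm{poly}(w/\varepsilon)\log(2/\delta)$. Both $r+1$ and $1/\Delta$ are at most $2/\gamma$. By (1) on $[-1,1]$, all $\|P_{\mathbf h,i}\|$ are at most $(2/\gamma)^{O(p)}$. For some $T=(2/\gamma)^{O(p)}$, the bound in Lemma 1 is at most $\delta/2$. Averaging (9) then gives $\mathbb E\Lambda\le\delta$. The running time is bounded as in Appendix D. ∎

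## APPENDIX F: PROOF OF THEOREM 3

Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. Given a sample $(v,b)$, let $x\in\mathbb R^{n(q-1)}$ equal $\kappa^{-1/2}$ at the coordinates $(i,v_i)$ with $v_i\ne0$, and zero elsewhere. Draw $J$ uniformly from $\{0,\dots,\kappa-1\}$, and use the rank $y=1+b+qJ\in\{1,\dots,\kappa q\}$.

In the planted case, consider the integer

$$Z=\sum_i(v_i\sigma_i\bmod q)\in[0,\kappa q).$$

The score $f^*(x)=3\Delta Z$ is linear in $x$, with weight $3\Delta\sqrt\kappa\,(a\sigma_i\bmod q)$ at coordinate $(i,a)$. Its squared norm is at most $9\Delta^2\kappa nq^3\le72\kappa/n^2$, which is at most 1 for large $n$.

Put $\psi(j)=3\Delta(j-1)$, which lies in $[0,1]$ for large $n$. If $b$ is uncorrupted, then $b\equiv Z\pmod q$, and one value of $J$ gives $y=Z+1$. So $\psi(y)=f^*(x)$ with probability at least $1/(2\kappa)$ at every $x$. Assumption 2 holds, and Assumption 1 holds with the exact kernel.

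Train the algorithm on the transformed samples and predict on one fresh sample $(v,b)$. Reject if it exceeds time $t(n)$ or lists more than $n/10$ ranks. Otherwise accept if some listed $j$ satisfies $j-1\equiv b\pmod q$.

In the planted case, the only rank within $2\Delta$ of the score is $Z+1$. It is listed with probability at least $2/3$. Independently of this, the fresh $b$ is uncorrupted with probability $1/2$. So we accept with probability at least $1/3$.

In the null case, $b$ is uniform and independent of the list. So we accept with probability at most $n/(10q)\le1/10$. The advantage exceeds $1/5$. ∎

## REFERENCES

[1] B. Gu, X. Geng, X. Li, W. Shi, G. Zheng, C. Deng, and H. Huang, "Scalable kernel ordinal regression via doubly stochastic gradients," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 32, no. 8, 2021.

[2] P. McCullagh, "Regression models for ordinal data," *J. Roy. Statist. Soc. B*, 1980.

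[3] W. Chu and S. S. Keerthi, "Support vector ordinal regression," *Neural Comput.*, 2007.

[4] P. A. Gutiérrez *et al.*, "Ordinal regression methods: Survey and experimental study," *IEEE Trans. Knowl. Data Eng.*, 2016.

[5] F. Pedregosa, F. Bach, and A. Gramfort, "On the consistency of ordinal regression methods," *J. Mach. Learn. Res.*, 2017.

[6] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *Proc. NIPS*, 2007.

[7] B. Dai *et al.*, "Scalable kernel methods via doubly stochastic gradients," in *Proc. NIPS*, 2014.

[8] B. Garg and N. Manwani, "Robust deep ordinal regression under label noise," in *Proc. ACML*, 2020.

[9] C. Lee, S.-H. Lee, and C.-S. Kim, "Stochastic order learning: An approach to rank estimation using noisy data," arXiv:2607.08103, 2026.

[10] S. Chen, F. Koehler, A. Moitra, and M. Yau, "Online and distribution-free robustness: Regression and contextual bandits with Huber contamination," in *Proc. FOCS*, 2021.

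[11] I. Diakonikolas, J. Park, and C. Tzamos, "ReLU regression with Massart noise," in *Proc. NeurIPS*, 2021.

[12] S. Karmalkar, A. Klivans, and P. Kothari, "List-decodable linear regression," in *Proc. NeurIPS*, 2019.

[13] P. Raghavendra and M. Yau, "List decodable learning via sum of squares," in *Proc. SODA*, 2020.

[14] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas, and A. Stewart, "Statistical query lower bounds for list-decodable linear regression," in *Proc. NeurIPS*, 2021.

[15] I. Diakonikolas, S. Karmalkar, J. Park, and C. Tzamos, "Distribution-independent regression for generalized linear models with oblivious corruptions," in *Proc. COLT*, 2023.

[16] S. Pal, A. Mazumdar, R. Sen, and A. Ghosh, "On learning mixture of linear regressions in the non-realizable setting," in *Proc. ICML*, 2022.

[17] I. Diakonikolas, T. Gouleakis, and C. Tzamos, "Distribution-independent PAC learning of halfspaces with Massart noise," in *Proc. NeurIPS*, 2019.

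[18] I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren, "Cryptographic hardness of learning halfspaces with Massart noise," arXiv:2207.14266, 2022.

[19] S. Shalev-Shwartz, O. Shamir, and K. Sridharan, "Learning kernel-based halfspaces with the 0-1 loss," *SIAM J. Comput.*, 2011.

[20] V. Vovk, "Non-asymptotic calibration and resolution," *Theoret. Comput. Sci.*, 2007.

[21] V. Gupta, C. Jung, G. Noarov, M. Pai, and A. Roth, "Online multivalid learning: Means, moments, and prediction intervals," in *Proc. ITCS*, 2022.

[22] C. Dwork, C. Hays, N. Immorlica, J. Perdomo, and P. Tankala, "From fairness to infinity: Outcome-indistinguishable (omni)prediction in evolving graphs," arXiv:2411.17582, 2024.

[23] A. Gollakota, P. Gopalan, A. Klivans, and K. Stavropoulos, "Agnostically learning single-index models using omnipredictors," arXiv:2306.10615, 2023.

[24] R. Beigel, N. Reingold, and D. Spielman, "PP is closed under intersection," *J. Comput. Syst. Sci.*, 1995.

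[25] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Springer, 1997.

[26] K. Bangachev, G. Bresler, S. Tiegel, and V. Vaikuntanathan, "Near-optimal time-sparsity trade-offs for solving noisy linear equations," arXiv:2411.12512, 2024.

[27] Y. Freund and R. E. Schapire, "Adaptive game playing using multiplicative weights," *Games Econ. Behav.*, 1999.

[28] M.-J. Lee, "Mode regression," *J. Econometrics*, 1989.
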